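# Beyond the Mean: Which Regression Functionals Can Be Tested with Many Basis Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a covariate on the conditional mean can be tested at the root-$n$ rate even when the number of basis functions used for the other covariates is proportional to $n$. We ask which other features of the conditional distribution have this property, in the minimax sense, when the rest of the distribution is not modelled. We give a complete answer for histogram sieves with balanced strata of size $o(\log n)$ and functionals defined by a bounded, regular estimating function. Root-$n$ testing is possible if and only if the functional is a one-to-one transformation of a ratio of two expectations. For every other such functional, effects of order $n^{-1/4-\delta}$ are undetectable, even near conditional independence. Near conditional independence, the exponent $1/4$ is attained for Lipschitz estimating functions once the strata exceed a fixed size. For analytic ones, the root-$n$ rate returns at strata of size $C\log n$.

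We then treat every sieve whose leverages are bounded away from zero, for location functionals with a monotone score of polynomial growth. Unless the score is an entire function, no test has nontrivial minimax power against root-$n$ alternatives from the normal linear model. For quantiles, expectiles other than the mean, and Huber's functional, effects as large as a negative power of $\log n$ are undetectable when the covariates are fixed and distinct and the error laws may vary with them. This last result uses the solution of the Kadison–Singer problem.

## 1 Introduction

Whether a predictor $X$ matters once other predictors $Z$ are included is a basic question of regression analysis. Full conditional independence cannot be tested consistently without assumptions (Shah and Peters, 2020; Sutherland, 2026). It is therefore natural to choose one feature $\theta$ of the conditional law of the response, model that feature alone, and test whether it depends on $X$.

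Lee and Zhang (2026) do this for the mean. They fit one sieve regression with $p$ basis functions and obtain power against alternatives of order $n^{-1/2}$. Their theory requires $p=o(\sqrt n)$, but their simulations go up to $p=75$ with $n=100$. For the mean this is not unreasonable, since least squares supports root-$n$ inference under heteroskedasticity when $p$ is proportional to $n$ (Cattaneo, Jansson and Newey, 2018). Lee and Zhang close by proposing an extension to quantiles. This raises the question of whether tolerance of large sieves belongs to the method or to the mean.

Work on other functionals has mostly studied particular estimators. Huber (1973) and Mammen (1989) describe the bias of M-estimators in growing dimension. The theory for proportional dimension (El Karoui et al., 2013) typically takes the errors to be identically distributed, and then all location functionals have the same slopes. In panel data the difficulty is the incidental parameter problem of Neyman and Scott (1948), and sufficient conditions on the group size are known (Hahn and Newey, 2004; Galvao, Gu and Volgushev, 2020).

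This article gives limits that apply to all tests. We consider the model
$$
\theta(P_{x,z})=\gamma^\top\phi_p(z)+\beta x,\qquad H_0:\beta=0,\tag{1}
$$
where $P_{x,z}$ is the conditional law of the response and $\phi_p$ is a vector of $p$ basis functions. There are two groups of results.

The first concerns the histogram sieve with binary $x$, and covers every functional satisfying Assumption 2.1 below. Transformed ratios of expectations can be tested at the root-$n$ rate with two observations per stratum. For every other functional, root-$n$ testing with balanced strata requires $p=O(n/\log n)$, and when $p\log n/n\to\infty$ the rate is no better than $n^{-1/4-o(1)}$. Both the exponent $1/4$ and the threshold $n/\log n$ are attained under smoothness conditions.

The second concerns location functionals and holds on every design whose leverages are bounded below. A score that is not entire rules out root-$n$ testing. For the median, on a fixed design with distinct points, no polynomial rate is possible at all.

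The closest precedents are in panel econometrics. Chamberlain (2010) shows that the logit is the only two-period binary choice model with positive information. Bonhomme (2012) studies the elimination of fixed effects from a parametric likelihood. Rosen (2012) shows that a quantile restriction alone does not identify slopes in short panels, and Theorem 3.4 is a counterpart for all functionals of high rank. To our knowledge, neither the characterization nor the bounds for every design have appeared before.

The proofs borrow several ideas. Moment matching is standard in lower bounds (Lepski, Nemirovski and Spokoiny, 1999), and oscillating perturbations are standard in deconvolution (Fan, 1991). The test for ratios is a cross-product statistic in the manner of Mantel and Haenszel (1959). The estimator for analytic scores follows the high-order expansions of Zhou, Li and Zhang (2021) and Koltchinskii and Li (2023). Entire functions also govern unbiased estimation of functions of a normal mean (Stefanski, 1989).

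Section 2 fixes the setting. Section 3 treats the histogram sieve and Section 4 treats arbitrary sieves. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The covariates $(x_i,z_i)$, $i\le n$, are deterministic unless stated otherwise, and $|x_i|\le1$. The responses $Y_i\sim P_{x_i,z_i}$ are independent. The laws $P_{x,z}$ range over a given class, subject only to (1).

A test $T$ is a function of the data with values in $[0,1]$. For a set $\mathcal A$ of alternatives, put
$$
\operatorname{size}(T)=\sup_{H_0}\mathbb E T,\qquad \operatorname{power}(T;\mathcal A)=\inf_{\mathcal A}\mathbb ET .
$$
Fix $\alpha\in(0,1/2)$. We say that $T$ *detects* $\mathcal A$ if its size is at most $\alpha$ and its power is at least $1-\alpha$. Total variation distance is written $\|P-Q\|_{\rm TV}$. Constants $c,C>0$ may change from line to line. They may depend on the functional, the class of laws and $\alpha$, but not on $n$, $p$ or the design.

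### 2.2 Review of Identification Functions

The functionals estimated by regression are roots of estimating equations. Under mild conditions these are the same as the minimizers of an expected loss (Gneiting, 2011; Steinwart et al., 2014).

**Assumption 2.1.** The class $\mathcal P$ of laws is convex, and the range of $\theta:\mathcal P\to\mathbb R$ is a bounded open interval $I$. There is a measurable function $\psi(y,t)$ such that $\Psi_P(t)=\int\psi(y,t)\,P(dy)$ satisfies the following conditions.

- (A1) The function $\psi$ is bounded, and $\Psi_P$ is continuous on $I$ for each $P\in\mathcal P$.
- (A2) There are $c_0,C_0>0$ such that, for all $P\in\mathcal P$ and $t\in I$, $\Psi_P(t)$ has the sign of $\theta(P)-t$ and
$$c_0|\theta(P)-t|\le|\Psi_P(t)|\le C_0|\theta(P)-t|.$$

The *rank* of $\theta$ is the dimension of the span of the affine functions $P\mapsto\Psi_P(t)$, $t\in I$, on $\mathcal P$. It is at least two, because these functions have different zero sets. We call $\theta$ a *ratio functional* if
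$$
\theta(P)=g\Big(\int u\,dP\Big/\int v\,dP\Big)
$$
for a one-to-one function $g$ and bounded functions $u,v$ with $\int v\,dP>0$ on $\mathcal P$.

**Proposition 2.1.** *Under Assumption 2.1, $\theta$ is a ratio functional if and only if its rank is two.*

**Example 2.1.** Let $\mathcal P$ consist of the laws on $[0,1]$ with density between $1/2$ and $2$ and with $\theta(P)$ in an open subinterval of its range. The mean and $\log\mathbb Ee^Y$ have rank two. The minimizer of $\mathbb E(Y-t)^4$ has rank four. Quantiles, expectiles other than the mean, and Huber's functional with clipping constant below $1/2$ have infinite rank, since $\psi(\cdot,t)$ has a jump or kink that moves with $t$.

## 3 Testing with a Histogram Sieve

In this section Assumption 2.1 holds, $x_i\in\{0,1\}$, $z_i\in\{1,\dots,p\}$, and $\phi_p$ consists of the stratum indicators. All conditional laws lie in $\mathcal P$. The null hypothesis says that $\theta(P_{1,z})=\theta(P_{0,z})$ for every $z$. For $\beta>0$ and $K\in(0,\infty]$, define the alternatives
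$$
\mathcal A(\beta,K):\qquad \theta(P_{1,z})-\theta(P_{0,z})=\beta,\quad \|P_{1,z}-P_{0,z}\|_{\rm TV}\le K\beta\quad\text{for every }z .
$$
When $K$ is finite, these alternatives approach full conditional independence as $\beta\to0$. The design is *balanced of size $m$* if each stratum has $m$ observations at each value of $x$, so that $n=2mp$.

**Theorem 3.1.**

*(i) Suppose that $\theta$ is a ratio functional and the design contains $N$ disjoint pairs, each from one stratum and with both values of $x$. Then one test detects $\mathcal A(\beta,\infty)$ for all $\beta\ge CN^{-1/2}$.*

*(ii) Suppose that $\theta$ is not a ratio functional. There are positive finite constants $K_0,B,\beta_0$, depending only on $(\mathcal P,\psi)$, with the following property. If no stratum has more than $k$ observations, then for every test $T$ and $0<\beta\le\beta_0$,*
$$
\operatorname{power}\{T;\mathcal A(\beta,K_0)\}\le\operatorname{size}(T)+B^k\sqrt n\,\beta^2.\tag{2}
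$$
*For random covariates, (2) holds after adding the probability that some stratum has more than $k$ observations.*

Since $B^{k}=n^{o(1)}$ when $k=o(\log n)$, the characterization follows at once.

**Corollary 3.2.** *For a sequence of balanced designs of size $m=o(\log n)$, the following are equivalent.*

- *(a) $\theta$ is a ratio functional.*
- *(b) For some $C$, the alternatives $\mathcal A(Cn^{-1/2},\infty)$ can be detected for all large $n$.*
- *(c) For each finite $K$ there is $\delta>0$ such that $\mathcal A(n^{-1/4-\delta},K)$ can be detected for infinitely many $n$.*

The reason is geometric. The level sets of $\theta$ are pieces of hyperplanes. The mean of a statistic computed from one stratum is a polynomial in the laws. To be insensitive to first-order changes within the null, that polynomial needs a gradient normal to each level hyperplane. For a ratio functional, the hyperplanes turn about a common axis, and such a gradient exists. Otherwise their extensions outside $\mathcal P$ cross throughout an open set, which forces the gradient to vanish.

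**Remark 3.1.** The lower bound uses mixtures of only three laws from $\mathcal P$, so smoothness of the densities does not remove it. It also covers i.i.d. sampling. If each stratum has probability at most $C/p$, the added probability is at most $n\{eCn/(pk)\}^k$. When $p\log n/n\to\infty$, this tends to zero for $k=\lfloor\epsilon\log n\rfloor$ and every $\epsilon>0$. The bound transfers to any sieve containing the histogram sieve.

The next theorem shows that the exponent $1/4$ and the logarithmic threshold are sharp.

**Theorem 3.3.** *Let the design be balanced of size $m$.*

*(i) Suppose that $\psi(y,\cdot)$ is Lipschitz, uniformly in $y$. For each finite $K$ there are $m_K$ and $C_K$ such that $\mathcal A(\beta,K)$ can be detected whenever $m\ge m_K$ and $\beta\ge C_Kn^{-1/4}$.*

*(ii) Suppose that $\psi(y,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\bar I$, with a bound independent of $y$. If $m\ge C\log n$, then one test detects $\mathcal A(\beta,\infty)$ for all $\beta\ge Cn^{-1/2}$.*

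Away from conditional independence, functionals of high rank cannot be tested consistently with bounded strata.

**Theorem 3.4.** *Suppose that $\theta$ has rank at least $m+2$ and each stratum has at most $m$ observations at each value of $x$. There is $\beta_1>0$, depending only on $(\mathcal P,\psi,m)$, such that every test satisfies*
$$\operatorname{power}\{T;\mathcal A(\beta,\infty)\}\le\operatorname{size}(T)\qquad\text{for all }n\text{ and }0<\beta\le\beta_1 .$$

For matched pairs, that is $m=1$, there are therefore only two cases. Either the rate is root-$n$, or small fixed effects are undetectable at every sample size.

## 4 Testing with an Arbitrary Sieve

We now show that the obstruction is not special to strata. Let $\Phi$ be the $n\times p$ matrix with rows $\phi_p(z_i)^\top$, and let $H$ be the orthogonal projection onto its column space. The leverages $H_{ii}$ average to $p/n$ when $\Phi$ has rank $p$. Let $\varphi$ be the standard normal density.

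**Assumption 4.1.**

- (B1) $\theta(P)$ is the root in $t$ of $\int\psi(y-t)P(dy)$, where $\psi$ is nondecreasing, nonconstant, of at most polynomial growth, and $\int\psi\varphi=0$.
- (B2) The conditional laws range over the densities $\varphi(y-\mu)g(y)$, with $\mu\in\mathbb R$ and $g$ smooth and taking values in $[1/3,3]$.
- (B3) $\min_iH_{ii}\ge\kappa>0$.

Assumption 2.1 is not used in this section. If $\psi$ takes both signs, the normalization in (B1) amounts to adding a constant to the responses. The narrow class in (B2) makes the lower bounds stronger.

For a Gaussian matrix $\Phi$ with $p$ proportional to $n$, (B3) holds with $\kappa$ close to $p/n$, with probability tending to one. Some condition of this kind is needed, because a single stratum containing half of the sample would permit root-$n$ testing.

Let $\mathcal G(\beta)$ be the normal linear model
$$
Y_i=\gamma^\top\phi_p(z_i)+\beta x_i+e_i,\qquad e_i\ \text{i.i.d. }N(0,1),\quad\gamma\in\mathbb R^p .
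$$
For the mean, Chebyshev's inequality applied to $x^\top(I-H)Y$ detects $\mathcal G(\beta)$ once $\beta\ge C/\|(I-H)x\|$. For other functionals the relevant quantity is
$$
\chi(\omega)=\Big|\int\psi(y)\varphi(y)e^{\mathrm i\omega y}\,dy\Big| .
$$

**Theorem 4.1.** *Under Assumption 4.1, let $\beta>0$, let $\omega\ge1$ satisfy $\chi(\omega)>0$, and put $\epsilon=\beta\omega/\chi(\omega)$. Every test satisfies*
$$
\operatorname{power}\{T;\mathcal G(\beta)\}\le\operatorname{size}(T)+C\sqrt n\,\big(\epsilon e^{-\kappa\omega^2/4}+\epsilon^2\big).\tag{3}
$$
*For random covariates, (3) holds without (B3) after adding $\mathbb P(\min_iH_{ii}<\kappa)$.*

*Suppose further that $\psi$ is not almost everywhere equal to an entire function. Take any sequence of designs with $\kappa$ fixed and any tests $T_n$, and put $\Delta_n=\operatorname{power}\{T_n;\mathcal G(\beta_n)\}-\operatorname{size}(T_n)$.*

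- *(i) If $\beta_n=O(n^{-1/2})$, then $\limsup\Delta_n\le0$.*
- *(ii) If $\beta_n=n^{-1/4-\delta}$ with $\delta>0$, then $\liminf\Delta_n\le0$.*

This covers smooth robust scores such as $\tanh$ and $\arctan$. The null error laws in its proof depend on $x$ alone. If the error laws may also vary with $z$, a jump or kink in the score costs much more.

**Theorem 4.2.** *Under Assumption 4.1, suppose that the points $(x_i,z_i)$ are distinct and that, for some $\nu>0$,*
$$
\max_{\Omega\le\omega\le2\Omega}\chi(\omega)\ge c\,\Omega^{-\nu}\quad\text{for all large }\Omega.\tag{4}
$$
*Put $r=\lceil16/\kappa^2\rceil$. There are $c_1>0$ and $n_1$, depending only on $(\psi,\kappa)$, such that for $n\ge n_1$ and $0<\beta\le c_1(\log n)^{-\nu r/2}$, every test satisfies*
$$
\operatorname{power}\{T;\mathcal G(\beta)\}\le\operatorname{size}(T)+12/n .
$$

Integration by parts verifies (4) in the following cases.

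| Functional | Leading term of $\chi(\omega)$ | $\nu$ |
|---|---|---|
| Quantile | $c\,\omega^{-1}$ | 1 |
| Expectile other than the mean | $c\,\omega^{-2}$ | 2 |
| Huber, clipping constant $\varsigma$ | $c\,\lvert\sin\varsigma\omega\rvert\,\omega^{-2}$ | 2 |

**Remark 4.1.** An estimator yields a test. On these designs, therefore, no estimator of a median regression coefficient converges uniformly at a polynomial rate. Bounding finitely many derivatives of the error densities does not help. When $\beta=n^{-\delta}$, the functions $g$ used in the proof converge uniformly to $1$, and each of their derivatives converges uniformly to $0$.

## 5 Discussion and Conclusions

Among the functionals of Assumption 2.1, only transformed ratios of means tolerate a histogram sieve of size proportional to $n$. For the usual robust location functionals, the failure occurs on every design with leverages bounded below. These are bounds on all tests, so bias correction and resampling cannot overcome them. Root-$n$ inference in this regime needs a further assumption, such as symmetry or a common error law.

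The results do not rule out a quantile version of the test of Lee and Zhang (2026) when $p$ is small. Our upper bounds use conservative critical values and serve only to establish rates.

Two questions remain open. We have not determined the best power of $\log n$ in Theorem 4.2. We also do not know whether entire scores of higher rank, such as $y^3$, admit root-$n$ tests on dense designs with $p$ proportional to $n$.

## Appendix A: Technical Proofs

Each lower bound places one prior on $H_0$ and one on the alternatives. The excess of power over size is then at most the total variation distance between the two mixture laws of the data.

### A.1 Proofs for the histogram sieve

We begin with two lemmas. Write $R=[-2,2]\times[0,1]$.

**Lemma A.1.** *Suppose that $\theta$ has rank at least three. There exist*

- *laws $Q_1,Q_2,Q_3\in\mathcal P$;*
- *affine functions $\pi_1,\pi_2,\pi_3$ on $\mathbb R^2$ that sum to one and are positive on $R$;*
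- *a continuous function $s$ on a compact interval $J$ that is not affine;*
- *a constant $\beta_0>0$;*

*such that the laws $P_u=\sum_j\pi_j(u)Q_j$ have the following properties. For $b\in J$, the segment $\{(a,b+s(b)a):|a|\le2\}$ lies in $R$, and $\theta(P_u)$ is constant on it. For $u$ on such a segment and $0<\beta\le\beta_0$, there is $d$ with $u+d\in R$, $\|d\|\le C\beta$ and $\theta(P_{u+d})=\theta(P_u)+\beta$.*

*Proof.* Choose $t_1<t_2<t_3$ such that the vectors $V(P)=(\Psi_P(t_j))_{j\le3}$, $P\in\mathcal P$, span $\mathbb R^3$. Choose $Q_1,Q_2$ with $\theta(Q_1)<t_1$ and $\theta(Q_2)>t_3$. Then $V(Q_1)$ has negative entries and $V(Q_2)$ has positive entries. They are not proportional, since otherwise a mixture would have $V=0$, and its $\theta$ would equal both $t_1$ and $t_2$. Choose $Q_3$ so that $V(Q_3)$ completes a basis.

Take mixtures $P^-,P^+$ of $Q_1,Q_2,Q_3$ with positive weights, close to $Q_1$ and $Q_2$ respectively. We may arrange that $t^-=\theta(P^-)<t_1$, that $t^+=\theta(P^+)>t_3$, and that $V(P^-),V(P^+),V(Q_3)$ form a basis. Define
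$$
P_{(a,b)}=(1-b)P^-+bP^++\delta a(Q_3-P^-).
$$
For small $\delta>0$, its three weights are positive on $R$. For $t\in(t^-,t^+)$,
$$
\Psi_{P_{(a,b)}}(t)=\lambda_t(b-b_t-s_ta),
$$
where
$$
\lambda_t=\Psi_{P^+}(t)-\Psi_{P^-}(t),\qquad b_t=-\frac{\Psi_{P^-}(t)}{\lambda_t},\qquad s_t=\delta\,\frac{\Psi_{P^-}(t)-\Psi_{Q_3}(t)}{\lambda_t}.
$$
These are continuous in $t$. By (A2), $\lambda_t\ge c_0(t^+-t^-)$ and $b_t\in(0,1)$.

Fix $\beta_0\in(0,t^+-t_3)$. For small $\delta$, the segments $\{(a,b_t+s_ta):|a|\le2\}$ with $t\in[t_1,t_3+\beta_0]$ lie in $R$, and $\theta=t$ on them. In particular $t\mapsto b_t$ is injective. Hence $s(b_t)=s_t$ defines a continuous function on $J=\{b_t:t_1\le t\le t_3\}$. If $s$ were affine, the three functions $b-b_{t_j}-s_{t_j}a$ of $(a,b)$ would be linearly dependent. That is impossible because the vectors $V(P_u)$ span $\mathbb R^3$.

Finally, move $u$ vertically from the segment at level $t$ to the segment at level $t+\beta$. The displacement satisfies $\lambda_t\|d\|=|\Psi_{P_{u+d}}(t)|\le C_0\beta$. ∎

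For $\xi=(a,b)\in\Xi=[-1,1]\times J$, write $u(\xi)=(a,b+s(b)a)$ and $w(\xi)=(1,s(b))$. Thus $w$ is the direction of the level line through $u$.

**Lemma A.2.** *There is $B_0<\infty$ such that, for all $k\ge1$ and all polynomial maps $h:\mathbb R^2\to\mathbb R^2$ of degree at most $k$,*
$$
\sup_R\|h\|\le B_0^k\,\sup_{\xi\in\Xi}|h(u(\xi))^\top w(\xi)| .
$$

*Proof.* Call the last supremum $\eta$. We use Chebyshev's growth bound: a polynomial of degree at most $k$ bounded by $\eta$ on $[-1,1]$ is bounded by $(2L)^k\eta$ on $[-L,L]$ for $L\ge1$.

Since $s$ is not affine, there are $b_1<b_2<b_3$ in $J$ and an affine function whose difference from $s$ has strictly alternating signs at these three points. We may take its slope to be nonzero and write it as $b\mapsto(b^*-b)/a^*$. By continuity there are $\rho>0$ and a closed disc $D$, disjoint from $\{a=0\}$, such that the following holds for every $(a^*,b^*)\in D$: the signs still alternate, and the difference has no zero within distance $\rho$ of $b_2$.

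For $(a^*,b^*)\in D$, the intermediate value theorem gives $b'<b_2-\rho$ and $b''>b_2+\rho$ in $J$ with
$$
b^*=b'+s(b')a^*=b''+s(b'')a^* .
$$
Choose $L\ge1$ with $|a^*|\le L$ on $D$. Then $|s(b')-s(b'')|\ge2\rho/L$.

For each $b\in J$, the function $a\mapsto h(a,b+s(b)a)^\top(1,s(b))$ is a polynomial of degree at most $k$, bounded by $\eta$ on $[-1,1]$. So the inner products of $h(a^*,b^*)$ with $(1,s(b'))$ and $(1,s(b''))$ are at most $(2L)^k\eta$ in absolute value. These two vectors are uniformly independent. Hence $\|h\|\le C(2L)^k\eta$ on $D$. Applying the growth bound on the lines through the center of $D$ extends this to $R$, at the cost of another factor $C^k$. ∎

**Proof of Proposition 2.1.** Suppose that the rank is two. Fix $t_1\ne t_2$ and put $V(P)=(\Psi_P(t_1),\Psi_P(t_2))$. Then $\Psi_P(t)=\ell_t^\top V(P)$ for some $\ell_t\ne0$, and $\|V(P)\|\ge c_0|t_1-t_2|/2$. Hence $\theta(P)=\theta(Q)$ exactly when $V(P)$ and $V(Q)$ are parallel.

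The convex set $V(\mathcal P)$ is bounded away from the origin, so some linear combination $v$ of $\psi(\cdot,t_1)$ and $\psi(\cdot,t_2)$ has $\int v\,dP>0$ on $\mathcal P$. Let $u$ be an independent combination. Then $\theta$ and $\int u\,dP/\int v\,dP$ have the same level sets.

Conversely, let $\theta$ be a ratio functional and fix $t$. The affine functions $\Psi_P(t)$ and $F(P)=\int\{u-g^{-1}(t)v\}\,dP$ have the same zeros, and the first takes both signs. If $\Psi_P(t)>0>\Psi_Q(t)$, they vanish at the same point of the segment from $P$ to $Q$. This gives $F(P)/\Psi_P(t)=F(Q)/\Psi_Q(t)$. The two functions are therefore proportional, and the rank is two. ∎

**Proof of Theorem 3.1(i).** Keep the notation of the last proof. The vectors $\ell_t$ are bounded, because $\ell_t^\top V(Q)$ is bounded for two laws $Q$ with independent $V(Q)$. With $t=\theta(P)$ we have $\ell_t\perp V(P)$, so
$$
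|\det\{V(P),V(Q)\}|=\frac{\|V(P)\|\,|\Psi_Q(t)|}{\|\ell_t\|}\ge c\,|\theta(Q)-\theta(P)| .
$$
The determinant vanishes when $\theta(P)=\theta(Q)$.

It has constant sign on $\{\theta(P)<\theta(Q)\}$. To see this, take two pairs $(P,Q)$ and $(P',Q')$ in that set with $\theta(P')\le\theta(P)$. Move $P$ linearly to $P'$, and then $Q$ to $Q'$. By (A2), the value of $\theta$ at a mixture lies between its values at the endpoints. So the path stays in the set, where the determinant does not vanish.

Let $V(y)=(\psi(y,t_1),\psi(y,t_2))$. Let $S$ be the sum over the $N$ pairs of $\det\{V(Y),V(Y')\}$, where $Y$ has $x=0$ and $Y'$ has $x=1$. Its variance is at most $CN$. Its mean is zero under $H_0$ and at least $cN\beta$ in absolute value under $\mathcal A(\beta,\infty)$. Reject when $|S|>C\sqrt N$ and apply Chebyshev's inequality. ∎

**Proof of Theorem 3.1(ii).** By Proposition 2.1, Lemmas A.1 and A.2 apply.

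*Step 1: matching first-order terms.* By Lemma A.2, the functions $\xi\mapsto h(u(\xi))^\top w(\xi)$ with $\deg h\le k$ form a space of dimension $M=(k+1)(k+2)$. Choose $\xi_1,\dots,\xi_M\in\Xi$ to maximize the absolute determinant of a basis evaluated at these points. Put $u_j=u(\xi_j)$ and $w_j=w(\xi_j)$.

By Cramer's rule, the Lagrange basis at these points is bounded by one on $\Xi$. By Lemma A.2, the corresponding polynomial maps $h_j$ are bounded by $B_0^k$ on $R$. Every $h$ of degree at most $k$ equals $\sum_j\{h(u_j)^\top w_j\}h_j$.

Let $d_j$ be the displacement from Lemma A.1 at $u_j$, and put $r_j=\sum_lh_j(u_l)^\top d_l$. Then $|r_j|\le CMB_0^k\beta$ and
$$
\sum_jh(u_j)^\top d_j=\sum_jh(u_j)^\top(r_jw_j)\qquad\text{whenever }\deg h\le k.\tag{A.1}
$$
All vectors $d_j$ and $r_jw_j$ have norm at most $\rho=B_1^k\beta$ for a constant $B_1$. Inequality (2) is trivial unless $\beta<B^{-k/2}$. Taking $B$ large, we may therefore assume that $k\rho$ is smaller than any required constant. In particular $|r_j|\le1$.

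*Step 2: the priors.* Independently in each stratum, draw $j$ uniformly from $\{1,\dots,M\}$ and set $P_{0,z}=P_{u_j}$. Under the first prior set $P_{1,z}=P_{u_j+d_j}$. This gives an element of $\mathcal A(\beta,K_0)$ for a constant $K_0$. Under the second set $P_{1,z}=P_{u_j+r_jw_j}$. This point lies on the level segment through $u_j$, so $H_0$ holds.

*Step 3: the distance.* Each response is drawn from one of $Q_1,Q_2,Q_3$. By data processing it suffices to compare the laws of these labels. Fix a stratum and a string of labels. Let $L(u,d)$ be its probability when the two laws are $P_u$ and $P_{u+d}$. Then
$$L(u,d)=L(u,0)\prod_{i:x_i=1}(1+\epsilon_i),$$
where each $\epsilon_i$ is linear in $d$ and $|\epsilon_i|\le C\|d\|$. For $\|d\|\le\rho$ this gives $L(u,d)\ge L(u,0)/2$ and
$$
|L(u,d)-L(u,0)-\nabla_dL(u,0)^\top d|\le Ck^2\rho^2L(u,0).
$$
The map $u\mapsto\nabla_dL(u,0)$ is a polynomial of degree at most $k$. By (A.1), the constant and linear terms have the same average under both priors.

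Put $\bar L=M^{-1}\sum_jL(u_j,0)$. The two mixture probabilities differ by at most $Ck^2\rho^2\bar L$, and each is at least $\bar L/2$. Their chi-squared divergence, and hence their Kullback–Leibler divergence, is at most $Ck^4\rho^4$. The strata are independent and at most $n$ are nonempty. Pinsker's inequality bounds the total variation distance by $C\sqrt nk^2\rho^2\le B^k\sqrt n\beta^2$.

The priors depend only on $k$ and $\beta$. Conditioning on the covariates therefore proves the statement for random designs. ∎

**Proof of Theorem 3.3(i).** Extend $\psi(y,\cdot)$ to $\bar I$ by continuity, and regard it as a bounded element of the Sobolev space $H^1(I)$. In that space, $\sup|f|\le C\|f\|$ and $|f(t)-f(t')|\le\|f\|\,|t-t'|^{1/2}$. We may assume that $\beta\le|I|$, since otherwise there are no alternatives.

Divide the strata into at least $n/(4m_K)$ disjoint blocks, each with $m_K$ observations at each value of $x$. Fix a block, and write $t_0=\theta(P_{0,z})$ and $D=\Psi_{P_{1,z}}-\Psi_{P_{0,z}}$.

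Let $\widehat\Psi$ be the average of $\psi(Y_i,\cdot)$ over $m_K-2$ observations with $x=0$, and let $\hat t$ be the smallest minimizer of $|\widehat\Psi|$ on $\bar I$. By (A2), $c_0|\hat t-t_0|\le2\sup|\widehat\Psi-\Psi_{P_{0,z}}|$. Therefore
$$\mathbb E|\hat t-t_0|^{1/2}\le\eta:=C(m_K-2)^{-1/4}.$$
Two unused pairs give independent, bounded, unbiased estimates $\widehat D_1,\widehat D_2$ of $D$. Put
$$
G=\beta\widehat D_1(\hat t)-\lambda\langle\widehat D_1,\widehat D_2\rangle,\qquad\text{so that}\qquad\big|\mathbb EG-\beta D(t_0)+\lambda\|D\|^2\big|\le\beta\eta\|D\| .
$$

Under $H_0$, $D(t_0)=0$, and hence $\mathbb EG\le\beta^2\eta^2/(4\lambda)$. Under $\mathcal A(\beta,K)$, we have $D(t_0)\ge c_0\beta$ and $\|D\|\le K'\beta$ with $K'=CK$. Hence $\mathbb EG\ge\beta^2(c_0-\eta K'-\lambda K'^2)$.

Take $\lambda=c_0/(4K'^2)$, and take $m_K$ so large that $\eta\le c_0/(4K')$. The two bounds become $c_0\beta^2/16$ and $c_0\beta^2/2$. Reject when the average of $G$ over the blocks exceeds $c_0\beta^2/4$. This average has variance $O(1/n)$, with a constant depending on $K$. Chebyshev's inequality finishes the proof. ∎

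**Proof of Theorem 3.3(ii).** It suffices to estimate $\theta(P)$ from $m$ observations with bias at most $Ce^{-cm}$ and variance at most $C/m$, uniformly over $\mathcal P$. The average of the $p$ estimated differences then has mean squared error at most $C/n$ when $m\ge C\log n$.

*Step 1: a power series for the root.* Work in the Hilbert space of square-integrable holomorphic functions on a bounded neighborhood of $\bar I$. The elements $\psi(y,\cdot)$ are bounded there, and the norm controls the supremum on a smaller neighborhood.

For $Q\in\mathcal P$, (A2) gives $|\Psi_Q'(\theta(Q))|\ge c_0$, and Cauchy's estimate bounds $\Psi_Q''$. By Rouché's theorem, there is a disc of fixed radius about $\theta(Q)$ in which $\Psi_Q+f$ has exactly one zero, for all $f$ in a ball of fixed radius. The argument principle shows that this zero is a holomorphic function of $f$. For small $f=\Psi_P-\Psi_Q$, (A2) shows that the zero is $\theta(P)$.

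Cauchy's estimates and polarization now give a constant $B_2$ and symmetric multilinear forms $A_j^Q$ with $\|A_j^Q\|\le B_2^j$ such that
$$
\theta(P)=\theta(Q)+\sum_{j\ge1}A_j^Q(f,\dots,f),\qquad f=\Psi_P-\Psi_Q,\quad\|f\|\le\frac1{4B_2}.
$$

*Step 2: the estimator.* Put $N=\lfloor m/2\rfloor$. Fix a sequence of laws $Q\in\mathcal P$ whose functions $\Psi_Q$ are dense in $\{\Psi_P:P\in\mathcal P\}$. From $N$ observations form the average $\widehat\Psi$. Select the first $Q$ with $\|\Psi_Q-\widehat\Psi\|<1/(8B_2)$, or the first law of the sequence if there is none. By the bounded differences inequality, the event $E=\{\|f\|\le1/(4B_2)\}$ has probability at least $1-Ce^{-cN}$.

From $N$ further observations, form the U-statistics $U_j$ with kernels $A_j^Q(\psi(y_1,\cdot)-\Psi_Q,\dots,\psi(y_j,\cdot)-\Psi_Q)$. With $q=\lfloor c_2N\rfloor$, set
$$\hat\theta=\theta(Q)+\operatorname{Re}\sum_{j=1}^qU_j .$$

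*Step 3: bias and variance.* On $E$, the conditional bias is at most $4^{-q}$. Write $\psi(y,\cdot)-\Psi_Q=f+\zeta(y)$, where $\zeta$ is centered and bounded. The Hoeffding component of order $l\ge1$ of $\sum_jU_j$ is the U-statistic with kernel
$$
\sum_{j=l}^q\binom jlA_j^Q(\zeta(y_1),\dots,\zeta(y_l),f,\dots,f).
$$
Since $\binom jl\le2^j$, this kernel is bounded by $B_3^l$ on $E$, for a constant $B_3$. The conditional variance is therefore at most
$$
\sum_{l=1}^q\binom Nl^{-1}B_3^{2l}\le\sum_{l=1}^q\Big(\frac{B_3^2l}{N}\Big)^l\le\frac CN,
$$
provided that $c_2B_3^2\le1/2$. In all cases $|\hat\theta|\le C^{q+1}$. For small $c_2$, the complement of $E$ thus contributes at most $Ce^{-cm}$ to the bias and to the mean squared error. ∎

**Proof of Theorem 3.4.** Choose $t_1<\dots<t_{m+2}$ and $Q_1,\dots,Q_N\in\mathcal P$ so that the vectors $v(t_j)$ are linearly independent, where $v(t)=(\Psi_{Q_l}(t))_{l\le N}$. Adding two laws if necessary, assume that $\theta(Q_1)<t_1$ and $\theta(Q_N)>t_{m+2}$. Identify a mixture of these laws with its weight vector $\pi$. Let $\mathcal N$ be the set of pairs $(\pi,\pi')$ of positive weight vectors with $\theta(\pi)=\theta(\pi')\in[t_1,t_{m+2}]$.

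*Step 1: no polynomial vanishes on $\mathcal N$.* Let $g(\pi,\pi')$ be a polynomial that is homogeneous of degree $m$ in each argument and vanishes on $\mathcal N$. We show that $g=0$.

For $t\in[t_1,t_{m+2}]$, the vector $v(t)$ has entries of both signs, so the hyperplane $E_t=v(t)^\perp$ meets the open positive orthant. By homogeneity, $g$ vanishes on an open subset of $E_t\times E_t$, and hence on all of it. The hyperplanes $E_t$ are distinct by (A2).

The vectors $\pi\in\mathbb R^N$ with $(-1)^j\pi^\top v(t_j)>0$ for all $j$ form a nonempty open set. By continuity of $v$, each such $\pi$ lies in at least $m+1$ of the hyperplanes $E_t$. Then $g(\pi,\cdot)$ has degree $m$ and vanishes on $m+1$ distinct hyperplanes, so it is zero. Thus $g=0$.

*Step 2: equal mixtures.* Let $F(\pi,\pi')\in\mathbb R^M$ be the probability vector of the label counts in $m$ draws from $\pi$ and $m$ draws from $\pi'$. Its coordinates are positive multiples of the monomials of degree $m$ in each argument. By Step 1, there are $(\pi_j,\pi_j')\in\mathcal N$, $j\le M$, whose images under $F$ form a basis of $\mathbb R^M$.

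Move $\pi_j'$ toward $Q_N$ until $\theta$ has increased by $\beta$, and call the result $\pi_j'(\beta)$. By (A2), this is possible for small $\beta$, and $\pi_j'(\beta)\to\pi_j'$ as $\beta\to0$. Expand in the basis:
$$
\frac1M\sum_jF\{\pi_j,\pi_j'(\beta)\}=\sum_j\lambda_j(\beta)F(\pi_j,\pi_j').
$$
Summing the coordinates gives $\sum_j\lambda_j(\beta)=1$. Also $\lambda_j(\beta)\to1/M$, so all $\lambda_j(\beta)$ are positive for $\beta\le\beta_1$.

The left side is a mixture of alternatives and the right side is a mixture of nulls. Using these priors independently in each stratum gives the same law for the data. ∎

### A.2 Proofs for arbitrary sieves

**Lemma A.3.** *Assume (B1), and let $\chi(\omega)>0$ and $|b|\le c\chi(\omega)$. There are a phase $\vartheta$ and an amplitude $0\le a\le\min\{1/2,\,C|b|/\chi(\omega)\}$ with the following property. If $e$ has density proportional to $\varphi(y)\{1+a\cos(\omega y+\vartheta)\}$, then the law of $b+e$ belongs to the class in (B2) and has $\theta=0$.*

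*Proof.* Put $F(b,\omega)=\int\psi(y)\varphi(y-b)e^{\mathrm i\omega y}dy$. Since $\chi$ is bounded, we may assume that $|b|\le1$. Then $|F(b,\omega)-F(0,\omega)|\le C|b|$, uniformly in $\omega$. Hence $|F(b,0)|\le C|b|$, and $|F(b,\omega)|\ge\chi(\omega)/2$ when $c$ is small. The equation $\mathbb E\psi(b+e)=0$ reads
$$
F(b,0)+a\operatorname{Re}\{e^{\mathrm i(\vartheta-\omega b)}F(b,\omega)\}=0 .
$$
It is solved by $a=|F(b,0)|/|F(b,\omega)|$ and a suitable $\vartheta$. The root defining $\theta$ is unique because $\psi$ is monotone and nonconstant and the density is positive. Finally, $a\le1/2$ gives the bounds in (B2). ∎

Both proofs below use the same construction. Draw $\gamma\sim N(0,\sigma^2I_p)$ and put
$$U=Y-\beta x=\Phi\gamma+e .$$
Under $\mathbb P$, let $e\sim N(0,I_n)$. This is a mixture over $\mathcal G(\beta)$. Under $\mathbb Q$, draw the $e_i$ independently from Lemma A.3, with $b=\beta x_i$ and frequencies $\omega_i$. By translation equivariance, this is a mixture over $H_0$. The likelihood ratio of $e$ is
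$$
\Lambda(e)\propto\prod_i\{1+a_i\cos(\omega_ie_i+\vartheta_i)\},
$$
and that of the data is $\ell(U)=\mathbb E_{\mathbb P}[\Lambda(e)\mid U]$.

Put $\Sigma=I+\sigma^2\Phi\Phi^\top$. Under $\mathbb P$, we have $U\sim N(0,\Sigma)$ and
$$
e\mid U\sim N(\Sigma^{-1}U,\Gamma),\qquad\Gamma=I-\Sigma^{-1}.
$$
We take $\sigma$ so large that $H/2\preceq\Gamma\preceq I$.

**Proof of Theorem 4.1.** We use two standard inequalities.

- *Logarithmic Sobolev inequality (Gross, 1975).* If $Q$ has a smooth positive density $\ell$ relative to $P=N(0,\Sigma)$, then $\mathrm{KL}(Q\|P)\le\frac12\mathbb E_Q\|\Sigma^{1/2}\nabla\log\ell\|^2$.
- *Transportation inequality (Talagrand, 1996).* If $P$ is Gaussian with covariance at most $I$, then the quadratic Wasserstein distance satisfies $W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)$.

Inequality (3) is trivial unless $\beta/\chi(\omega)$ is small, so we may apply Lemma A.3 with all $\omega_i=\omega$. Put $a=\max_ia_i$, so that $a\omega\le C\epsilon$.

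Let $S=\nabla\log\Lambda$. Differentiating the Gaussian integral that defines $\ell$ gives $\nabla\log\ell(U)=\Sigma^{-1}\mathbb E_{\mathbb Q}[S(e)\mid U]$. Since $\Sigma\succeq I$, the first inequality yields
$$
\mathrm{KL}(\mathbb Q_U\|\mathbb P_U)\le\tfrac12\,\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[S\mid U]\big\|^2.\tag{A.2}
$$

We first bound the conditional mean under $\mathbb P$. We have $S_i=-a_i\omega\sin(\omega e_i+\vartheta_i)+O(a^2\omega)$. Given $U$, the variable $e_i$ is normal with variance at least $\kappa/2$. Hence, for every value of $U$,
$$
\big\|\mathbb E_{\mathbb P}[S\mid U]\big\|^2\le Cn\big(a^2\omega^2e^{-\kappa\omega^2/2}+a^4\omega^2\big).
$$

Next we compare the two conditional means. The map $S$ is $4a\omega^2$-Lipschitz. The second inequality and the chain rule for relative entropy give
$$
\begin{aligned}
\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[S\mid U]-\mathbb E_{\mathbb P}[S\mid U]\big\|^2
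&\le Ca^2\omega^4\,\mathbb E_{\mathbb Q}\mathrm{KL}(\mathbb Q_{e\mid U}\|\mathbb P_{e\mid U})\\
&\le Ca^2\omega^4\,\mathrm{KL}(\mathbb Q_e\|\mathbb P_e)\le Cna^4\omega^4 .
\end{aligned}
$$
The last step holds because each coordinate has chi-squared divergence at most $4a^2$. So the right side of (A.2) is at most $Cn(\epsilon^2e^{-\kappa\omega^2/2}+\epsilon^4)$. Pinsker's inequality gives (3).

For given $\sigma$, neither prior depends on the design. For random covariates, condition on them and let $\sigma\to\infty$, so that $\Gamma\succeq H/2$ with probability tending to one.

Now suppose that $\psi$ is not almost everywhere equal to an entire function. If $\chi$ decayed faster than every exponential, Fourier inversion would make $\psi\varphi$, and hence $\psi$, entire. So there are $b<\infty$ and $\omega_j\to\infty$ with $\chi(\omega_j)\ge e^{-b\omega_j}$.

For (i), fix $j$. Then (3) gives $\limsup\Delta_n\le C\omega_je^{b\omega_j-\kappa\omega_j^2/4}\,\sup_n\sqrt n\beta_n$. Let $j\to\infty$.

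For (ii), take $n_j=\lfloor e^{\kappa\omega_j^2/2}\rfloor$ and $\omega=\omega_j$. Then $\epsilon\le n_j^{-1/4-\delta+o(1)}$, and (3) gives $\Delta_{n_j}\le C(\epsilon+\sqrt{n_j}\,\epsilon^2)\to0$. ∎

**Proof of Theorem 4.2.** We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It states that if vectors $v_1,\dots,v_n$ in a finite-dimensional Hilbert space satisfy $\sum_iv_iv_i^*=I$ and $\|v_i\|^2\le\delta$, then for every positive integer $r$ there is a partition $S_1,\dots,S_r$ of $\{1,\dots,n\}$ with
$$
\Big\|\sum_{i\in S_l}v_iv_i^*\Big\|\le\big(r^{-1/2}+\delta^{1/2}\big)^2\qquad\text{for all }l .
$$

*Step 1: partitioning the sample.* Apply this result to the columns of $I-H$, regarded as vectors in the range of $I-H$, with $\delta=1-\kappa$. Since $r^{-1/2}\le\kappa/4$ and $\delta^{1/2}\le1-\kappa/2$, the principal submatrix of $I-H$ on each $S_l$ has norm at most $1-\kappa/4$. Hence
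$$
\|H\xi\|\ge\tfrac12\sqrt\kappa\,\|\xi\|\qquad\text{for every }\xi\text{ supported on a single }S_l.\tag{A.3}
$$
This is also true when $H=I$. Renumber the observations so that $S_1,\dots,S_r$ are consecutive.

*Step 2: the frequencies.* Put $L=2\log n$ and $\varrho=8\sqrt{L/\kappa}$. For large $n$, (4) provides $\Omega_l\in[\varrho^l,2\varrho^l]$ with $\chi(\Omega_l)\ge c\varrho^{-\nu r}$. Set $\omega_i=\Omega_l$ for $i\in S_l$. For small $c_1$, Lemma A.3 applies to every observation. Since the covariate values are distinct, the resulting laws define a valid null.

*Step 3: expanding the likelihood ratio.* Let $D=\operatorname{diag}(\omega_i)$, and define the positive definite quadratic form
$$F(k)=\|k\|^2+\tfrac14\|HDk\|^2,\qquad k\in\mathbb R^n .$$
We have
$$
\prod_i\{1+a_i\cos(\omega_ie_i+\vartheta_i)\}=\sum_{k\in\{-1,0,1\}^n}\Big\{\prod_i(a_i/2)^{|k_i|}\Big\}e^{\mathrm ik^\top(De+\vartheta)} .
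$$
Here $a_i/2\le e^{-1}$. Under $\mathbb P$, the conditional mean of the exponential given $U$ has modulus $\exp\{-\frac12(Dk)^\top\Gamma Dk\}\le\exp(-\frac14\|HDk\|^2)$. Therefore, for every value of $U$,
$$
\Big|\mathbb E_{\mathbb P}\Big[\prod_i\{1+a_i\cos(\omega_ie_i+\vartheta_i)\}\,\Big|\,U\Big]-1\Big|\le\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-F(k)}.\tag{A.4}
$$

*Step 4: a lower bound on $F$.* We claim that $F(k)\ge L$ whenever $k\in\mathbb R^n$ has $k_i=1$ and $k_j=0$ for all $j>i$. This is clear if $\|k\|^2\ge L$, so suppose that $\|k\|^2<L$. Let $i\in S_l$. Write $Dk=\xi+\xi'$, with $\xi$ supported on $S_l$ and $\xi'$ on the earlier classes. By (A.3),
$$
\|H\xi\|\ge\tfrac12\sqrt\kappa\,\varrho^l=4\sqrt L\,\varrho^{l-1},\qquad\|H\xi'\|\le\|\xi'\|\le2\sqrt L\,\varrho^{l-1}.
$$
Thus $\|HDk\|\ge2\sqrt L$, which proves the claim.

*Step 5: summation.* Completing squares gives
$$F(k)=\sum_id_i\Big(k_i+\sum_{j>i}c_{ij}k_j\Big)^2 .$$
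The coefficient $d_i$ is the minimum of $F$ over the vectors considered in Step 4, so $d_i\ge L$. By Poisson summation, $\sum_{k\in\mathbb Z}e^{-d(k+t)^2}$ is a Fourier series in $t$ with positive coefficients, so it is largest at $t=0$. For $d\ge L$ it is therefore at most $1+3n^{-2}$. Summing over $k_1$, then $k_2$, and so on, we obtain
$$
\sum_{k\in\mathbb Z^n}e^{-F(k)}\le(1+3n^{-2})^n\le1+6/n .
$$

The right side of (A.4) is thus at most $6/n$. Averaging over $U$ shows that the normalizing constant of $\Lambda$ is also within $6/n$ of one. Hence $|\ell-1|\le12/(n-6)$ everywhere. For $n\ge12$, the total variation distance between the two mixtures is at most $12/n$.

Finally, $a_i\le C\beta\varrho^{\nu r}$ and $\omega_i\le2\varrho^r$, which proves the assertion about derivatives in Remark 4.1. ∎
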